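\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathbb{E}}

\title{How Much Trade Does Strong Incentive Compatibility Allow\\ in an Online Housing Market?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online housing market of \citet{lesca}, agents come and go over time, and each can misreport her ranking of the houses, arrive late, or leave early. Lesca proved that an online mechanism cannot be Pareto efficient, individually rational and immune to all these manipulations, and asked how much exchange such immunity permits. We show that the conflict is not only with efficiency but with trade itself. Suppose that stays last at most $L$ and that arrival times are independent and uniform over a period of length $T$. Under every online, individually rational and strongly incentive compatible mechanism, each agent trades with probability at most $3L/T$, whatever the preferences and the number of agents. This includes randomized mechanisms, with incentives defined by stochastic dominance. The constant $3$ is optimal. When all stays equal $L$ and everyone ranks her own house last, a new deterministic mechanism comes arbitrarily close to it as the population and then $T/L$ grow. In the same markets, Lesca's strongly incentive compatible mechanism reaches $L/T$, and giving up either of the two timing incentives lets almost everyone trade.
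\end{abstract}

\section{Introduction}

A housing market \citep{shapley} is an exchange economy without money in which every agent brings one indivisible item and leaves with one. If all agents can be assembled at once, the top trading cycle (TTC) procedure is Pareto efficient, individually rational and strategy-proof, and it is the only such mechanism \citep{roth,ma}. On a swapping platform, however, each agent is available only for a limited time, and her item has to be chosen before the platform knows who will come next.

\citet{lesca} formalized this situation. He called a mechanism \emph{strongly incentive compatible} ($SIC$) if no agent gains by misreporting her preferences, arriving late, leaving early, or combining these moves. His main negative result is that a single online mechanism is Pareto efficient, and that it is neither individually rational ($IR$) nor $SIC$. On the positive side, he gave a mechanism that is both $IR$ and $SIC$. It runs TTC once, shortly after a fixed threshold time, and lets nobody else trade. He left open whether $SIC$ mechanisms can support more exchanges, and whether TTC has a dynamic version in which agents trade again the items they have obtained.

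An incompatibility with Pareto efficiency leaves room for mechanisms that miss only a few exchanges. We prove that in markets with a long horizon and independent arrivals, every online, $IR$ and $SIC$ mechanism misses almost all of them. Our results are the following. The first three cover randomized mechanisms.

\begin{enumerate}[leftmargin=*]
\item \emph{An item is assigned when its owner leaves} (Theorem~\ref{thm:commit}). In an online, $IR$ mechanism that is strategy-proof in preferences, the probability that an agent receives a given item does not depend on those who arrive after the owner of that item has left. So a deterministic mechanism of this kind never trades the item of a departed agent a second time.

\item \emph{Thresholds cannot be avoided} (Theorem~\ref{thm:threshold}). In a deterministic, online, $IR$ and $SIC$ mechanism, every agent has a threshold time determined by the reports of the others. Whatever she reports, she can only obtain the item of an agent present at that time. For randomized mechanisms the threshold becomes a probability distribution.

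\item \emph{Few agents trade} (Theorem~\ref{thm:upper}). If stays last at most $L$ and arrival times are independent with densities at most $1/T$, then under every online, $IR$ and $SIC$ mechanism, and for every preference profile, each agent trades with probability at most $3L/T$. A similar bound holds without a cap on stays.

\item \emph{The constant is optimal} (Theorem~\ref{thm:lower}). Suppose that all stays equal $L$, arrivals are independent and uniform on $[0,T]$, and everyone ranks her own item last. As the population grows, the best expected fraction of traders lies between
\[
\frac{3L}{T}\Bigl(1-\frac{2L}{T}\Bigr)\qquad\text{and}\qquad \frac{3L}{T}.
\]
The lower bound is approached by deterministic mechanisms that are online, $IR$ and $SIC$ on all instances.
\end{enumerate}

In the markets of the last item, Lesca's $SIC$ mechanism lets a fraction $L/T$ of the agents trade. His question thus has a sharp answer there: over a long horizon, the number of traders can be multiplied by three and by no more.

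\subsection*{Outline}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} sets up the model. Sections~\ref{sec:commit} and~\ref{sec:threshold} prove the two structural results. Section~\ref{sec:upper} derives the bound on trade and compares it with the known mechanisms. Section~\ref{sec:lower} presents the mechanism that matches the bound.

\section{Related Works}\label{sec:related}

Two lines of research bear on our results: incentives in exchange markets, and mechanisms for agents who arrive over time.

\subsection{Incentives in Exchange Markets}

The closest work is \citet{lesca}, from which we take the model, the axioms and the idea of trading at a threshold. His Proposition~4 and Corollary~13 show that Pareto efficiency of an online mechanism excludes $IR$, and also excludes each of the two timing incentives separately. Our bound assumes these properties together, but replaces Pareto efficiency by the much weaker demand that a non-negligible share of the agents trade. We know of no earlier bound on the volume of trade that holds for all mechanisms in this model.

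\citet{kurino} studies house allocation with overlapping generations. \citet{bade} extend TTC to an unending sequence of agents, and point out that the agents in a chain of trades may have disjoint lifespans. In an offline setting, \citet{emek} study how much trade truthful mechanisms achieve when cycles have bounded length. We put no bound on the length of cycles.

We extend incentive compatibility to lotteries in the usual way \citep{gibbard,bogomolnaia}, and Lemma~\ref{lem:local} is Gibbard's localization argument. Many proofs about exchange mechanisms assume non-bossiness \citep{satterthwaite}, which says that an agent cannot change the items of others without changing her own. We do not assume it, and use M\"obius inversion \citep{rota} in its place.

\subsection{Mechanisms with Arrivals and Departures}

The convention that an agent can shorten her stay but not extend it comes from online auctions, where incentive compatibility is likewise expressed through monotonicity in the reported interval \citep{hajiaghayi,bredin}. Those mechanisms can use payments. Dynamic exchange and matching without payments have been analyzed under stochastic arrivals \citep{unver,akbarpour} and under adversarial ones \citep{huang}, with compatibility graphs in place of rankings.

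\citet{buchbinder} require a secretary algorithm to treat all arrival positions alike. \citet{chakraborty} carry this requirement over to online bipartite matching, and prove a $1/n$ bound when some pairs are infeasible. Their notion of incentive compatibility is ex ante, and their resources are available from the start. Our Corollary~\ref{cor:pair} is similar in spirit to their bound.

\section{Preliminary}\label{sec:prelim}

The market is open during an interval $\T$ that starts at time $t^-$ and may be unbounded. An \emph{instance} $I$ consists of a finite set $N$ of agents, named by positive integers. Agent $i$ has an item $e_i$, an arrival time $a_i$ and a departure time $d_i>a_i$ in $\T$, and a strict ranking $\succ_i$ of the items of the instance. All arrival and departure times are distinct. Names are fixed, and we do not reorder them by arrival time. We call $w_i=(a_i,d_i]$ the \emph{window} of $i$ and $\ell_i=d_i-a_i$ her \emph{stay}. She is \emph{present} at time $t$ if $t\in w_i$. Her \emph{report} is the pair $(w_i,\succ_i)$, and $I_{-i}$ denotes the reports of the other agents.

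The \emph{truncated instance} $I_{<t}$ keeps the agents with $a_i<t$, with their windows, and restricts their rankings to the items that are kept. An \emph{allocation} is a bijection from agents to items. It is \emph{$I$-compatible} if $a_j<d_i$ whenever $i$ receives $e_j$. An agent \emph{trades} if she receives an item other than her own.

A \emph{mechanism} $\A$ maps every instance $I$ to a random $I$-compatible allocation. We write $p_{ij}(I)$ for the probability that $i$ receives $e_j$, with $p_{ij}(I)=0$ if $i$ or $j$ is not in $I$. For a set $S$ of agents, let $p_{iS}(I)=\sum_{j\in S}p_{ij}(I)$. We say that $S$ is a \emph{top set} of $\succ_i$ if the items of $S$ are ranked above all other items.

\begin{definition}
A mechanism is \emph{online} if $p_{ij}(I)=p_{ij}(I_{<d_i})$ for all $I$, $i$ and $j$. It is \emph{individually rational} ($IR$) if $p_{ij}(I)=0$ whenever $e_i\succ_i e_j$.
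\end{definition}

\begin{definition}
A mechanism is \emph{strongly incentive compatible} ($SIC$) if $p_{iS}(I)\ge p_{iS}(I')$ for every top set $S$ of $\succ_i$, whenever $I'$ is obtained from $I$ by replacing the report $(w_i,\succ_i)$ of one agent with a report $(w'_i,\succ'_i)$ such that $w'_i\subseteq w_i$. The mechanism is $a$-$IC$ if this is required only when $d'_i=d_i$. It is $d$-$IC$ if this is required only when $a'_i=a_i$, and \emph{weakly incentive compatible} ($WIC$) if it is required only when $w'_i=w_i$.
\end{definition}

For deterministic mechanisms these are Lesca's definitions. For randomized ones, they say that truth-telling maximizes expected utility for every utility function consistent with the ranking. A lottery over deterministic $SIC$ mechanisms is $SIC$ in this sense, but our upper bounds do not require the mechanism to be such a lottery.

We compare our results with three mechanisms of \citet{lesca}. Each divides the agents into groups according to their windows and runs TTC within each group. Agents who are in no group keep their items.
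\begin{itemize}[leftmargin=*]
\item Partition $\gamma$. Whenever an agent who is in no group leaves, she keeps her item, and all other present agents who are in no group form a new one.
\item Partition $\theta$. Time is cut into fixed intervals. The agents who leave during the same interval, and have arrived before the first of these departures, form a group.
\item Partition $\zeta$. Let $k$ be the first agent to leave at or after a fixed threshold. The other agents present at $d_k$ form the only group.
\end{itemize}
All three mechanisms are online and $IR$. The first is $d$-$IC$, the second is $a$-$IC$, and the third is $SIC$ \citep[Propositions~16, 18, 21 and~23 of the arXiv version]{lesca}.

The following standard consequence of $WIC$ is used throughout.

\begin{lemma}\label{lem:local}
Let $\A$ be $WIC$, and let $I$ and $I'$ differ only in the ranking of agent $i$.
\begin{enumerate}[label=(\roman*)]
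\item If $S$ is a top set of both rankings, then $p_{iS}(I)=p_{iS}(I')$.
\item If the same items are ranked above $e_j$ in both rankings, then $p_{ij}(I)=p_{ij}(I')$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), apply $WIC$ with each of the two rankings in turn as the true one. For (ii), let $S$ be the set of owners of the items above $e_j$. Apply (i) to $S\cup\{j\}$ and to $S$, and subtract.
\end{proof}

\section{Commitment at the Owner's Departure}\label{sec:commit}

An online mechanism must decide what an agent receives by the time she leaves. Nothing in the definition obliges it to decide at that time who receives her item, as the next example shows.

\begin{example}\label{ex:dynamic}
Let $a_1<a_2<d_2<a_3<d_3<d_1$, with rankings $e_3\succ_1e_2\succ_1e_1$, $e_1\succ_2e_2\succ_2e_3$ and $e_2\succ_3e_3\succ_3e_1$. Run TTC at each departure, with the items currently held as endowments. At $d_2$, agents 1 and 2 swap. At $d_3$, agent 1 passes $e_2$ on to agent 3 in return for $e_3$. The procedure is online and $IR$, and the recipient of $e_2$ changes after $d_2$. It is not $WIC$: if the true ranking of agent 1 were $e_3\succ_1e_1\succ_1e_2$, she would keep $e_1$ by being truthful and obtain $e_3$ by reporting the ranking above.
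\end{example}

We show that no mechanism can postpone this decision without being manipulable. Call a real square matrix a \emph{circulation} if its diagonal is zero and, for every $i$, row $i$ and column $i$ have the same sum. Entries may be negative, so circulations form a vector space. A circulation with a zero row need not have the corresponding column equal to zero, because entries can cancel. The next lemma gives a case in which they cannot.

\begin{lemma}\label{lem:circ}
Let $y$ be a circulation with at most one nonzero entry in each row. If row $j$ of $y$ is zero, then so is column $j$.
\end{lemma}

\begin{proof}
Let $R$ be the set of indices of the nonzero rows, so that $y$ has exactly $|R|$ nonzero entries. For $i\in R$, row $i$ has a nonzero sum, so column $i$ contains a nonzero entry. The columns indexed by $R$ therefore contain all the nonzero entries, and $j\notin R$.
\end{proof}

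The proof of the following theorem writes the effect of late arrivals as a sum of circulations of this special kind.

\begin{theorem}\label{thm:commit}
Let $\A$ be online, $IR$ and $WIC$. Then $p_{ij}(I)=p_{ij}(I_{<d_j})$ for every instance $I$ and all agents $i$ and $j$.
\end{theorem}

\begin{proof}
The case $i=j$ holds because $\A$ is online. Fix $I$ and $j$, and let $t=d_j$ and
\[
G=\{(i,k)\in N\times N: e_k\succ_i e_i\}.
\]
For $H\subseteq G$, let $I^H$ be the instance with the same windows as $I$ in which each agent $i$ ranks first the items $e_k$ with $(i,k)\in H$, then $e_i$, and then the remaining items. Within the first and the last block, the order is that of $\succ_i$. Thus $I^G=I$. Define a matrix $z^H$, indexed by $N\times N$, by $z^H_{ii}=0$ and
\[
z^H_{ik}=p_{ik}(I^H)-p_{ik}\bigl((I^H)_{<t}\bigr)\qquad (i\ne k).
\]
For any instance, the matrix $(p_{ik})$ is doubly stochastic on the agents of that instance and zero elsewhere. Its off-diagonal part is therefore a circulation, and hence so is $z^H$. Row $j$ of $z^H$ is zero because $\A$ is online. We need two further properties.
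\begin{enumerate}[label=(\alph*)]
\item If $(i,k)\notin H$, then $z^H_{ik}=0$.
\item If $(i,k),(i,k')\in G$ and $e_k\succ_i e_{k'}$, then $z^H_{ik}=z^{H\cup\{(i,k')\}}_{ik}$ for every $H\subseteq G\setminus\{(i,k')\}$.
\end{enumerate}
Property (a) follows from $IR$, applied to $I^H$ and to its truncation. In (b), both sides vanish by (a) if $(i,k)\notin H$. If $(i,k)\in H$, then $I^H$ and $I^{H\cup\{(i,k')\}}$ differ only in the ranking of $i$, and the same items are above $e_k$ in both. By Lemma~\ref{lem:local}(ii), they have the same value of $p_{ik}$. The same argument applies to their truncations if $i$ and $k$ both arrive before $t$. Otherwise, $p_{ik}=0$ in both truncations. This proves (b).

For $F\subseteq G$, let
\[
y^F=\sum_{H\subseteq F}(-1)^{|F\setminus H|}\,z^H .
\]
This is a circulation whose row $j$ is zero. If $(i,k)\notin F$, then $y^F_{ik}=0$ by (a). Suppose that $(i,k)\in F$, and that $F$ also contains a pair $(i,k')$ with $e_k\succ_i e_{k'}$. For each $H\subseteq F\setminus\{(i,k')\}$, the sets $H$ and $H\cup\{(i,k')\}$ contribute opposite amounts to $y^F_{ik}$ by (b). So $y^F_{ik}=0$ in this case too. Consequently, $y^F_{ik}$ can be nonzero only if $e_k$ is the item that $i$ ranks lowest among $\{e_{k'}:(i,k')\in F\}$. Each row of $y^F$ has at most one nonzero entry, and Lemma~\ref{lem:circ} shows that column $j$ of $y^F$ is zero.

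By M\"obius inversion, $z^G=\sum_{F\subseteq G}y^F$. Hence column $j$ of $z^G$ is zero, which is the claim.
\end{proof}

The theorem restricts both who can receive an item and how often it can change hands.

\begin{corollary}\label{cor:overlap}
Let $\A$ be online, $IR$ and $WIC$.
\begin{enumerate}[label=(\roman*)]
\item If $w_i\cap w_j=\emptyset$, then $p_{ij}(I)=0$.
\item If $\A$ is deterministic and $d_j\le t$, then $e_j$ has the same recipient in $\A(I_{<t})$ and in $\A(I)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), if $d_i<a_j$ then $I$-compatibility forbids giving $e_j$ to $i$. If $d_j<a_i$, then $i$ is not in $I_{<d_j}$, and Theorem~\ref{thm:commit} applies. For (ii), apply the theorem to $I$ and to $I_{<t}$, which have the same truncation at $d_j$.
\end{proof}

We may view $\A(I_{<t})$ as the provisional allocation at time $t$. Part (ii) says that an agent who provisionally holds the item of a departed agent leaves with that item. Thus no deterministic dynamic version of TTC that trades such an item again can be online, $IR$ and $WIC$. The corollary does not exclude provisional exchanges of items whose owners are still present.

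\section{Personal Thresholds}\label{sec:threshold}

We now add the timing incentives. Under $SIC$, an agent with a long window must be offered everything she could get with a shorter one. By Theorem~\ref{thm:commit}, whether she gets an early item has to be settled before the mechanism sees the late ones. The following theorem shows that these two demands confine her opportunities to a single moment.

\begin{theorem}\label{thm:threshold}
Let $\A$ be online, $IR$ and $SIC$. Fix an agent $i$ and the reports $I_{-i}$ of the other agents. There is a finitely supported probability measure $\mu$ on $\T$ such that, for every report of $i$ and every $S\subseteq N\setminus\{i\}$, the resulting instance $I$ satisfies
\begin{equation}\label{eq:threshold}
p_{iS}(I)\le \mu\Bigl(\bigcup_{j\in S}w_j\Bigr).
\end{equation}
If $\A$ is deterministic, $\mu$ can be taken to be concentrated on one time $\tau$. In that case, whatever $i$ reports, she either keeps $e_i$ or receives the item of an agent present at $\tau$.
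\end{theorem}

\begin{proof}
Fix a window $w$ that $i$ can report. We first construct a measure $\mu_w$ that satisfies \eqref{eq:threshold} for all reports whose window is contained in $w$.

For $S\subseteq N\setminus\{i\}$, let $f(S)$ be the value of $p_{iS}$ when $i$ reports $w$ and a ranking of which $S$ is a top set. This is well defined by Lemma~\ref{lem:local}(i), and $f(\emptyset)=0$. The function $f$ is monotone, because two nested sets are top sets of a common ranking. Applying $SIC$ to an agent with window $w$ and top set $S$ gives
\begin{equation}\label{eq:menu}
p_{iS}(I)\le f(S)\quad\text{for every report of $i$ with window contained in $w$.}
\end{equation}

Next, let $S,S'\subseteq N\setminus\{i\}$ be such that $d_j\le a_k$ for all $j\in S$ and $k\in S'$. We claim that
\begin{equation}\label{eq:add}
f(S\cup S')=f(S)+f(S').
\end{equation}
Let $I^1$ be an instance in which $i$ reports $w$ and ranks the items of $S$ first and those of $S'$ next. Let $I^2$ be obtained by exchanging these two blocks in her ranking. For $j\in S$, no agent of $S'$ arrives before $d_j$, so $I^1_{<d_j}=I^2_{<d_j}$. Theorem~\ref{thm:commit} gives $p_{ij}(I^1)=p_{ij}(I^2)$. Summing over $j\in S$,
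\[
f(S)=p_{iS}(I^1)=p_{iS}(I^2)=f(S\cup S')-f(S'),
\]
where the last equality holds because $S'$ and $S\cup S'$ are top sets in $I^2$. This proves \eqref{eq:add}.

Let $D(t)=\{j\ne i:d_j\le t\}$. The function $t\mapsto f(D(t))$ is a nondecreasing step function with values in $[0,1]$. It vanishes at $t^-$ and jumps only at departure times. Let $\mu_w$ put the size of each jump at the time of that jump, and the remaining mass at $t^-$. Then
\[
\mu_w\bigl((s,t]\bigr)=f(D(t))-f(D(s))\qquad\text{for } t^-\le s<t.
\]
Take any $S\subseteq N\setminus\{i\}$. The connected components of $\bigcup_{j\in S}w_j$ are intervals of the form $(s,t]$. For one such component, let $S_0$ be the set of agents of $S$ whose windows it contains. These agents arrive at or after $s$ and belong to $D(t)$. By \eqref{eq:menu}, \eqref{eq:add} and monotonicity,
\[
p_{iS_0}(I)\le f(S_0)=f(D(s)\cup S_0)-f(D(s))\le f(D(t))-f(D(s))=\mu_w\bigl((s,t]\bigr).
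\]
Summing over the components gives \eqref{eq:threshold} for $\mu_w$. If $\A$ is deterministic, then $f$ takes values in $\{0,1\}$, and $\mu_w$ is a point mass.

It remains to remove the dependence on $w$. Choose an increasing sequence of windows that $i$ can report, such that every window she can report is contained in one of them. This is possible because only finitely many endpoints are taken by the other agents. The corresponding measures are all supported on the finite set $\{t^-\}\cup\{d_j:j\ne i\}$, so a subsequence converges to a probability measure $\mu$ on this set. Inequality \eqref{eq:threshold} passes to the limit, and a limit of point masses is a point mass. The last sentence of the theorem is \eqref{eq:threshold} for singletons $S$.
\end{proof}

A first consequence is that even the most obvious exchange can be missed with probability close to one.

\begin{corollary}\label{cor:pair}
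Let $\A$ be online, $IR$ and $SIC$, and let $n\ge2$. There is an instance with $n$ agents in which only two windows intersect, the two agents concerned rank each other's items first, and they swap with probability at most $1/(n-1)$.
\end{corollary}

\begin{proof}
Give agents $1,\dots,n-1$ disjoint windows and let them rank $e_n$ first. Let $\mu$ be the measure of Theorem~\ref{thm:threshold} for agent $n$. Some $j<n$ has $\mu(w_j)\le 1/(n-1)$. Give agent $n$ a window inside $w_j$, let her rank $e_j$ first, and apply \eqref{eq:threshold} with $S=\{j\}$.
\end{proof}

\section{The Volume of Trade}\label{sec:upper}

Corollary~\ref{cor:pair} concerns an instance chosen by an adversary. Theorem~\ref{thm:threshold} also applies to typical instances, because the threshold of an agent does not depend on when she comes.

\subsection{The Upper Bound}

In the markets considered here, only the arrival times are random. The mechanism may be tailored to their distribution, and we assume that its probabilities $p_{ij}$ are measurable functions of the times.

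\begin{definition}
A \emph{$T$-diffuse market} is a random instance in which the agents, their rankings and their stays are fixed, and the arrival times are independent with densities at most $1/T$. All windows are assumed to lie in $\T$.
\end{definition}

Rankings and stays that are random, and independent of the arrival times, are covered by conditioning on them.

\begin{theorem}\label{thm:upper}
Let $\A$ be online, $IR$ and $SIC$. Consider a $T$-diffuse market, and let $L>0$.
\begin{enumerate}[label=(\roman*)]
\item If all stays are at most $L$, then agent $i$ trades with probability at most $(\ell_i+2L)/T\le 3L/T$.
\item For arbitrary stays, let $g_i$ be the least nonnegative integer with $\ell_i\le 2^{g_i}L$. The expected number of agents who trade is at most
\[
\frac{3L}{T}\sum_{i\in N}(1+g_i)\,2^{g_i}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that, for every agent $i$ and every $\lambda>0$,
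\begin{equation}\label{eq:lambda}
\Pr[\,i\text{ receives }e_j\text{ for some }j\ne i\text{ with }\ell_j\le\lambda\,]\le\frac{\ell_i+2\lambda}{T}.
\end{equation}
Condition on $I_{-i}$, and let $\mu$ be given by Theorem~\ref{thm:threshold}. By Corollary~\ref{cor:overlap}(i), only the agents $j$ whose windows meet $w_i$ matter. If moreover $\ell_j\le\lambda$, then $w_j$ is contained in
\[
J(a_i)=(a_i-\lambda,\;a_i+\ell_i+\lambda).
\]
By \eqref{eq:threshold}, the probability of the event given $a_i$ is at most $\mu(J(a_i))$. The measure $\mu$ does not depend on $a_i$, and $a_i$ is independent of $I_{-i}$. Any fixed time belongs to $J(a_i)$ with probability at most $(\ell_i+2\lambda)/T$. Averaging over $a_i$ gives \eqref{eq:lambda}. Part (i) is the case $\lambda=L$.

For (ii), consider a realized allocation, in which each agent $i$ receives $e_{\sigma(i)}$. Let $U$ be the set of traders with $g_{\sigma(i)}>g_i$, and let $V$ be the set of the other traders. Since $\sigma$ is a permutation, $\sum_i(g_{\sigma(i)}-g_i)=0$. Hence
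\[
|U|\le\sum_{i\in U}(g_{\sigma(i)}-g_i)=\sum_{i\in V}(g_i-g_{\sigma(i)})\le\sum_{i\in V}g_i,
\]
and the number of traders is at most $\sum_{i\in V}(1+g_i)$. If $i\in V$, she receives the item of another agent whose stay is at most $2^{g_i}L$. By \eqref{eq:lambda}, $\Pr[i\in V]\le 3\cdot2^{g_i}L/T$. Taking expectations completes the proof.
\end{proof}

By part (ii), if the stays are drawn independently from a fixed distribution with $\Ex[\ell\log(1+\ell)]<\infty$, such as an exponential one, then the expected fraction of traders is $O(1/T)$, uniformly in the number of agents.

\begin{remark}
The bound does not rest on agents who could stay for the whole horizon. Suppose that the mechanism is defined, and satisfies the axioms, only for stays up to some $K>L$. The proof of Theorem~\ref{thm:commit} changes no window. The proof of Theorem~\ref{thm:threshold} remains valid for the windows of $i$ inside any fixed interval of length $K$. If the actual stays are at most $L$ and arrivals are independent and uniform on $[0,T]$, cut $[0,T]$ into $\lceil T/(K-L)\rceil$ intervals of length at most $K-L$. The argument for \eqref{eq:lambda} shows that each interval contributes at most $3L/T$ to the probability that $i$ trades. This probability is therefore at most $3L/(K-L)+3L/T$.
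\end{remark}

\subsection{The Uniform Market}

To see what is lost, we consider a market in which preferences put no obstacle in the way of trade.

\begin{definition}
For $T\ge L>0$, a \emph{uniform market} has agents $1,\dots,n$, each with stay $L$ and with a fixed ranking in which her own item is last. Arrival times are independent and uniform on $[0,T]$, and $\T\supseteq[0,T+L]$.
\end{definition}

The next corollary is a quantitative form of Lesca's impossibility result. When $T/L$ is large and $n$ is much larger still, almost all agents can be made better off at the same time.

\begin{corollary}\label{cor:pareto}
Let $\A$ be online, $IR$ and $SIC$. In a uniform market, the outcome of $\A$ can be replaced by an $I$-compatible allocation in which nobody is worse off, and in which the expected number of agents who are strictly better off is at least $n(1-3L/T)-\lceil T/L\rceil$.
\end{corollary}

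\begin{proof}
Cut $[0,T]$ into $\lceil T/L\rceil$ intervals of length at most $L$. Almost surely, the windows of any two agents who arrive in the same interval intersect. In each interval that contains the arrivals of at least two non-traders, permute the items of these non-traders cyclically. The result is $I$-compatible, and all non-traders but at most $\lceil T/L\rceil$ are strictly better off. By Theorem~\ref{thm:upper}(i), the expected number of non-traders is at least $n(1-3L/T)$.
\end{proof}

The following proposition evaluates the known mechanisms. It shows that neither timing incentive can be dropped from Theorem~\ref{thm:upper}.

\begin{proposition}\label{prop:known}
In a uniform market, the following hold.
\begin{enumerate}[label=(\roman*)]
\item With $\gamma$, almost surely all but at most $2\lceil T/L\rceil$ agents trade.
\item With $\theta$ and a suitable schedule, almost surely all but at most $\lceil T/L\rceil$ agents trade.
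\item With $\zeta$, the expected number of traders is at most $nL/T$ for every threshold, and at least $nL/T-2$ for the threshold $t^-$.
\end{enumerate}
\end{proposition}

\begin{proof}
In each group, at most one agent keeps her item. Otherwise two such agents would gain by swapping, whereas TTC is Pareto efficient within the group.

For (i), consider the agents who leave without being in a group. Each of them arrives after the previous one has left, so there are at most $\lceil T/L\rceil$ of them. Each creates at most one group, and thus accounts for at most two non-traders.

For (ii), cut $[L,T+L]$ into $\lceil T/L\rceil$ intervals of length at most $L$. Almost surely, all agents who leave during one interval have arrived before the first of them leaves, so they form one group.

For (iii), agent $i$ trades only if she is present at the first departure of another agent at or after the threshold. This time does not depend on $a_i$, so she trades with probability at most $L/T$. With the threshold $t^-$, the group contains all agents who arrive before time $L$, except the first to arrive.
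\end{proof}

\section{The Mirror Pairing Procedure}\label{sec:lower}

Partition $\zeta$ only serves agents who are present at the threshold. Theorem~\ref{thm:threshold} asks for less: the \emph{partner} of an agent must be present at that agent's threshold. So an agent may trade even if she leaves up to $L$ before her threshold, or arrives up to $L$ after it. This is the origin of the constant $3$. We now construct a mechanism that uses almost all of this range.

\subsection{Description}

Fix an integer $r\ge1$, and choose the unit of time so that $L=2r+1$. Each name $i$ is given an integer $\tau_i$ in advance, independently of all reports. The mechanism looks at a window only through the set $W_i=w_i\cap\mathbb{Z}$. Agent $i$ is \emph{short}, \emph{regular} or \emph{long} according to whether $|W_i|$ is less than, equal to or greater than $2r+1$. An agent with stay $L$ is regular.

\begin{definition}
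Two distinct agents $i$ and $j$ are \emph{linked} if neither is short, $W_i\cap W_j\ne\emptyset$, $\tau_i\in W_j$ and $\tau_j\in W_i$.
\end{definition}

Enlarging a window never destroys a link. The \emph{type} of a regular agent $i$ is the pair $(c,v)$ such that $W_i=\{c-r,\dots,c+r\}$ and $\tau_i=c+v$. Let $h(v)$ be the integer nearest to $2v/3$. For $1\le|v|\le3r$, the \emph{mirror} of the type $(c,v)$ is
\[
\bigl(c+h(v),\,-v\bigr).
\]
Since $h(-v)=-h(v)$, mirroring is an involution without fixed points on these types. The \emph{date} of two mirror types $(c,v)$ and $(c',-v)$ is $\max\{c,c'\}-r$. The next lemma shows that agents of mirror types can be paired at this date.

\begin{lemma}\label{lem:mirror}
Two regular agents $i$ and $j$ of mirror types are linked, and the date of their types is $\min(W_i\cap W_j)$.
\end{lemma}

\begin{proof}
Let the types be $(c,v)$ and $(c',-v)$, with $c'=c+h(v)$. We have $|h(v)-2v/3|\le1/3$ and $|v|\le 3r$. As $h(v)$ is an integer, it follows that $|h(v)|\le2r$ and $|v-h(v)|\le r$. The first inequality shows that $W_i$ and $W_j$ intersect, and their first common point is $\max\{c,c'\}-r$. Since $\tau_i-c'=v-h(v)$ and $\tau_j-c=h(v)-v$, the second shows that $\tau_i\in W_j$ and $\tau_j\in W_i$.
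\end{proof}

Pairing agents of mirror types is not enough, because a long agent could choose her type by shortening her window. Algorithm~\ref{alg:mirror} therefore stops forming pairs when the first long agent appears, and offers that agent every partner she could have obtained by such a move.

\begin{algorithm}[ht]
\caption{Mirror pairing procedure}\label{alg:mirror}
\textbf{Parameters}: An integer $r\ge 1$ and integers $(\tau_i)$.
\begin{algorithmic}[1]
\STATE If there is a long agent, let the \emph{leader} $b$ be the long agent with the smallest $\min W_b$, ties being broken by the smaller name, and let $t^*\leftarrow\min W_b$. Otherwise let $t^*\leftarrow\infty$.
\FOR{\textbf{each} two mirror types whose date is less than $t^*$}
  \STATE List the regular agents of each of the two types by increasing name.
  \STATE Pair the $k$th agents of the two lists, for every $k$ for which both exist.
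  \STATE The two agents of a pair swap if each prefers the other's item to her own.
\ENDFOR
\IF{there is a leader $b$}
  \STATE $C\leftarrow\{j : j\text{ is in no pair, } j\text{ is linked to }b,\text{ and }e_b\succ_j e_j\}$.
  \STATE Agent $b$ takes her favorite item in $\{e_b\}\cup\{e_j:j\in C\}$. If it is $e_j$ with $j\in C$, then $j$ receives $e_b$.
\ENDIF
\STATE Every agent who has not swapped keeps her item.
\end{algorithmic}
\end{algorithm}

An agent counts as paired whether or not her pair swaps. The leader and the pairs are therefore determined by the names and windows alone.

\begin{example}
Let $r=1$ and $(\tau_1,\tau_2,\tau_3)=(5,1,9)$. Let $W_2=\{3,4,5\}$ and $W_3=\{5,6,7\}$, so that agents 2 and 3 have types $(4,-3)$ and $(6,3)$. If $W_1=\{1,2,3\}$, agent 1 has type $(2,3)$ and is paired with agent 2, although neither is present at her own threshold. If $W_1=\{7,8,9\}$, she has type $(8,-3)$ and is paired with agent 3. If $W_1=\{1,\dots,9\}$, she is the leader and is linked to both. Her choice can be made at time $\tau_1=5$, when agents 2 and 3 are both present.
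\end{example}

\subsection{Incentives}

The next proposition holds on all instances, with no assumption on stays or preferences.

\begin{proposition}\label{prop:mirror}
For all parameters, Algorithm~\ref{alg:mirror} is a deterministic mechanism that is online, $IR$ and $SIC$.
\end{proposition}

\begin{proof}
The swaps are disjoint. Each takes place between linked agents who both gain according to their reports. So the allocation is $I$-compatible and the mechanism is $IR$.

We now show that it is online. A short agent always keeps her item. Let $i$ be an agent who is not short, and let $u=\max W_i$. Call a regular or long agent $j$ \emph{early} if $\min W_j\le u$. An early agent has $a_j<u\le d_i$, so she belongs to both $I$ and $I_{<d_i}$. Two mirror types of date at most $u$ contain only early agents. By Lemma~\ref{lem:mirror}, any pair that contains $i$ comes from types of date at most $u$.

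Suppose first that no long agent is early. In both instances $t^*>u$, and $i$ is neither the leader nor linked to a leader. The pairs of date at most $u$ are the same in both, so $i$ receives the same item.

Suppose next that some long agent is early. Then the leader $b$, the value $t^*\le u$ and all pairs are the same in both instances. This settles the outcome of $i$, unless $i=b$ or $i$ is linked to $b$. If $i=b$, every agent linked to $b$ shares a point with $W_i$, and is therefore early. If $i$ is linked to $b$, then $\tau_b\in W_i$. Every agent linked to $b$ is present at $\tau_b\le u$, and is again early. In both cases the set $C$ and the choice of $b$ are the same in the two instances. Hence the mechanism is online.

For $SIC$, let $I'$ be obtained from $I$ by a misreport of agent $i$, so that $W'_i\subseteq W_i$. Suppose that $i$ receives $e_j$ in $I'$. We must show that she receives an item at least as good in $I$. By $IR$, we may assume that $e_j\succ_i e_i$. Then $i$ and $j$ swap in $I'$. It follows that $e_i\succ_j e_j$, and that $i$ and $j$ are linked in $I'$, hence also in $I$. In particular, $i$ is not short in either instance.

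\emph{Case 1: $i$ is the leader in $I$.} Let $t^*=\min W_i$ be the value computed in $I$. The value computed in $I'$ is at least $t^*$. If $i$ is regular in $I'$ and her type has a mirror, their date is at least $\min W'_i\ge t^*$. Thus the types of date less than $t^*$ contain the same agents in both instances, and every pair formed in $I$ is also formed in $I'$. None of these pairs contains $i$. Since $j$ swaps with $i$ in $I'$, none contains $j$ either. Therefore $j\in C$ in $I$, and $i$ receives an item at least as good as $e_j$.

\emph{Case 2: $i$ is not the leader in $I$.} We first check that $I$ and $I'$ have the same leader, if any, and the same pairs. If $i$ is regular in $I$, this holds because $W'_i=W_i$. If $i$ is long in $I$, the leader $b$ has priority over her, and keeps it in $I'$ because $\min W'_i\ge\min W_i$. Moreover, if $i$ is regular in $I'$ and her type has a mirror, their date is at least $\min W'_i\ge t^*$. So the pairs are unchanged.

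If $i$ is paired, her partner is $j$. As each prefers the other's item, they also swap in $I$. If $i$ is not paired, then $j$ is the leader. Agent $i$ belongs to $C$ in $I'$. She also belongs to $C$ in $I$, since she is linked to $j$ and $e_j\succ_i e_i$. The other members of $C$ are the same in both instances. The leader thus makes the same choice, and $i$ receives $e_j$ in $I$.
\end{proof}

\subsection{The Number of Exchanges}

In a uniform market every agent is regular, so there is no leader, and every pair swaps. It remains to spread the thresholds so that mirror types are about equally frequent.

\begin{theorem}\label{thm:lower}
Let $T\ge 2L$ and $r\ge1$. There are integers $(\tau_i)$ for which the expected fraction $\phi_n$ of agents who trade under Algorithm~\ref{alg:mirror}, in any uniform market with $n$ agents, satisfies
\[
\liminf_{n\to\infty}\phi_n\ \ge\ \frac{2r}{2r+1}\cdot\frac{3L}{T}\Bigl(1-\frac{2L}{T}\Bigr).
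\]
Consequently, the supremum $\rho_n$ of this fraction over all online, $IR$ and $SIC$ mechanisms satisfies
\[
\frac{3L}{T}\Bigl(1-\frac{2L}{T}\Bigr)\ \le\ \liminf_{n\to\infty}\rho_n\ \le\ \limsup_{n\to\infty}\rho_n\ \le\ \frac{3L}{T}.
\]
\end{theorem}

\begin{proof}
Recall that $L=2r+1$ in our unit of time. Let $m=\lfloor T\rfloor$, so that $m>4r$, and let
\[
Z=\{r+1,\dots,r+m\},\qquad \tau_i=r+1+(i\bmod m).
\]
Each element of $Z$ is the threshold of at least $q=\lfloor n/m\rfloor$ agents. The center of $W_i$ is $\lfloor a_i\rfloor+r+1$, which takes each value in $Z$ with probability $1/T$.

Take $v\in\{1,\dots,3r\}$ and an integer $c$ such that $c-r$ and $c+3r$ belong to $Z$. There are $3r(m-4r)$ such choices, and they give distinct unordered pairs of mirror types $(c,v)$ and $(c+h(v),-v)$. The centers $c$ and $c+h(v)$, and the thresholds $c+v$ and $c+h(v)-v$, all lie between $c-r$ and $c+3r$. So they belong to $Z$.

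Select $q$ agents with each of these two thresholds. Let $X$ and $Y$ be the numbers of selected agents who have the first and the second type. Both are binomial, with mean $\kappa=q/T$ and variance at most $\kappa$. Hence $\Ex|X-Y|\le2\sqrt\kappa$, and
\[
\Ex[\min\{X,Y\}]=\kappa-\tfrac12\Ex|X-Y|\ge\kappa-\sqrt\kappa.
\]
At least $2\min\{X,Y\}$ agents of these two types trade. Summing over $c$ and $v$ gives
\[
n\phi_n\ge6r(m-4r)(\kappa-\sqrt\kappa).
\]
Since $\kappa/n\to1/(mT)$, we obtain $\liminf\phi_n\ge(6r/T)(1-4r/m)$. Finally,
\[
6r=\frac{2r}{2r+1}\cdot3L\qquad\text{and}\qquad\frac{4r}{m}\le\frac{2L-2}{T-1}\le\frac{2L}{T},
\]
which proves the first claim. The ratio $L/T$ does not depend on the unit of time, so Proposition~\ref{prop:mirror} and $r\to\infty$ give the lower bound on $\rho_n$. The upper bound is Theorem~\ref{thm:upper}(i).
\end{proof}

By Proposition~\ref{prop:known}(iii), whenever $T>3L$ and $r$ and $n$ are large enough, Algorithm~\ref{alg:mirror} lets more agents trade in expectation than $\zeta$ does with any threshold. This comparison concerns the number of traders in the uniform market. The algorithm does not Pareto-dominate the mechanism based on $\zeta$, and it is tuned to the stay $L$.

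\section{Conclusion and Future Works}

Table~\ref{tab:summary} collects the results for the uniform market. Either timing incentive can be obtained at a negligible cost in the number of traders. Requiring both, together with individual rationality, reduces the fraction of traders to about $3L/T$ over a long horizon. The upper bound holds for every preference profile. It comes from two facts about single instances: an item is assigned when its owner leaves, and each agent can only obtain items whose owners are present at her threshold.

\begin{table}[ht]
\centering
\caption{Online mechanisms and their expected fraction of traders in the uniform market, for $T\ge2L$ and $n\to\infty$.}\label{tab:summary}
\begin{tabular}{@{}lcccll@{}}
\toprule
Mechanism & $IR$ & $a$-$IC$ & $d$-$IC$ & Fraction of traders & Reference\\
\midrule
TTC with $\gamma$ & $\surd$ & & $\surd$ & $1$ & Prop.~\ref{prop:known}\\
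TTC with $\theta$, suitable schedule & $\surd$ & $\surd$ & & $1$ & Prop.~\ref{prop:known}\\
TTC with $\zeta$, best threshold & $\surd$ & $\surd$ & $\surd$ & $L/T$ & Prop.~\ref{prop:known}\\
Algorithm~\ref{alg:mirror}, $r\to\infty$ & $\surd$ & $\surd$ & $\surd$ & $\ge(3L/T)(1-2L/T)$ & Thm.~\ref{thm:lower}\\
Any $IR$ and $SIC$ mechanism & $\surd$ & $\surd$ & $\surd$ & $\le 3L/T$ & Thm.~\ref{thm:upper}\\
\bottomrule
\end{tabular}
\end{table}

Several questions remain. We proved that the constant $3$ is optimal when stays are equal and every item is acceptable. The best constant may be smaller for other preferences, such as uniformly random rankings, and we do not know whether the factor $1+g_i$ in Theorem~\ref{thm:upper}(ii) is needed. Our proof of Theorem~\ref{thm:commit} uses individual rationality, and it is open whether an online $SIC$ mechanism without this property can let most agents trade. Finally, our bounds rely on exact dominant strategies. They give a further reason to study the weaker incentive requirements that \citet{lesca} proposes for agents who do not know the future.

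\begin{thebibliography}{99}

\bibitem[Akbarpour et~al.(2020)]{akbarpour}
Akbarpour, M., Li, S., and Oveis Gharan, S. (2020). Thickness and information in dynamic matching markets. \emph{Journal of Political Economy}, 128, 783--815.

\bibitem[Bade and Mandler(2022)]{bade}
Bade, S., and Mandler, M. (2022). Open-ended matching with and without markets. Working paper, Royal Holloway College, University of London.

\bibitem[Bogomolnaia and Moulin(2001)]{bogomolnaia}
Bogomolnaia, A., and Moulin, H. (2001). A new solution to the random assignment problem. \emph{Journal of Economic Theory}, 100, 295--328.

\bibitem[Bredin et~al.(2007)]{bredin}
Bredin, J., Parkes, D.~C., and Duong, Q. (2007). Chain: A dynamic double auction framework for matching patient agents. \emph{Journal of Artificial Intelligence Research}, 30, 133--179.

\bibitem[Buchbinder et~al.(2014)]{buchbinder}
Buchbinder, N., Jain, K., and Singh, M. (2014). Secretary problems via linear programming. \emph{Mathematics of Operations Research}, 39, 190--206.

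\bibitem[Chakraborty and Gupta(2026)]{chakraborty}
Chakraborty, A., and Gupta, V. (2026). Arrival-time incentive compatibility in random order online bipartite matching. arXiv:2609.36311.

\bibitem[Emek and Shpiro(2024)]{emek}
Emek, Y., and Shpiro, M.-E. (2024). Barter exchange with bounded trading cycles. arXiv:2410.06683.

\bibitem[Gibbard(1977)]{gibbard}
Gibbard, A. (1977). Manipulation of schemes that mix voting with chance. \emph{Econometrica}, 45, 665--681.

\bibitem[Hajiaghayi et~al.(2005)]{hajiaghayi}
Hajiaghayi, M.~T., Kleinberg, R., Mahdian, M., and Parkes, D.~C. (2005). Online auctions with re-usable goods. In \emph{Proceedings of the 6th ACM Conference on Electronic Commerce}.

\bibitem[Huang et~al.(2018)]{huang}
Huang, Z., Kang, N., Tang, Z.~G., Wu, X., Zhang, Y., and Zhu, X. (2018). How to match when all vertices arrive online. In \emph{Proceedings of the 50th ACM Symposium on Theory of Computing}. arXiv:1802.03905.

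\bibitem[Kurino(2014)]{kurino}
Kurino, M. (2014). House allocation with overlapping generations. \emph{American Economic Journal: Microeconomics}, 6, 258--289.

\bibitem[Lesca(2025)]{lesca}
Lesca, J. (2025). Online housing market. In \emph{Proceedings of the 34th International Joint Conference on Artificial Intelligence}, 3925--3933. Statements are numbered as in the full version, arXiv:2501.15916.

\bibitem[Ma(1994)]{ma}
Ma, J. (1994). Strategy-proofness and the strict core in a market with indivisibilities. \emph{International Journal of Game Theory}, 23, 75--83.

\bibitem[Rota(1964)]{rota}
Rota, G.-C. (1964). On the foundations of combinatorial theory I. Theory of M\"obius functions. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und Verwandte Gebiete}, 2, 340--368.

\bibitem[Roth(1982)]{roth}
Roth, A.~E. (1982). Incentive compatibility in a market with indivisible goods. \emph{Economics Letters}, 9, 127--132.

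\bibitem[Satterthwaite and Sonnenschein(1981)]{satterthwaite}
Satterthwaite, M.~A., and Sonnenschein, H. (1981). Strategy-proof allocation mechanisms at differentiable points. \emph{Review of Economic Studies}, 48, 587--597.

\bibitem[Shapley and Scarf(1974)]{shapley}
Shapley, L., and Scarf, H. (1974). On cores and indivisibility. \emph{Journal of Mathematical Economics}, 1, 23--37.

\bibitem[\"Unver(2010)]{unver}
\"Unver, M.~U. (2010). Dynamic kidney exchange. \emph{Review of Economic Studies}, 77, 372--414.

\end{thebibliography}

\end{document}
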